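# Exact Minimax Hypothesis Testing under Mean and Covariance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider testing between two hypotheses that each specify only a mean vector and an upper bound on the covariance. With one observation this problem is classical. With $n$ observations, earlier work gives error exponents and bounds. We determine the exact set of attainable error pairs, in every dimension, for all $n$ up to an explicit critical sample size. One explicit test attains this set for both i.i.d. and martingale data. For martingale data, the critical sample size is sharp.

As a consequence, if the hypotheses share a covariance bound and their means are at Mahalanobis distance $2\Delta$, then success probability $2/3$ requires exactly $\lceil\log(3/2)/\log(1+\Delta^2)\rceil$ observations, for every $\Delta>0$. We also obtain a mean estimator that is exactly minimax in finite samples over a range of fixed confidence levels. Finally, we consider a two-armed experiment with budget $T$ and variance bounds $\sigma_1^2,\sigma_2^2$. When the size of the gap is known, the minimax simple regret at the hardest gap is asymptotically $(\sigma_1+\sigma_2)/\sqrt{8eT}$, which is 26% above the Gaussian value.

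## 1 Introduction

How well can two means be told apart when nothing is known about the noise except a bound on its variance? This question underlies heavy-tailed estimation, distributionally robust classification, and the choice between two treatments.

As the failure probability tends to zero, the answer agrees to first order with the Gaussian one (Catoni, 2012; Lee and Valiant, 2022). Those results do not determine the answer at a constant failure probability. The constant regime defines sample complexity in property testing. It also governs worst-case regret, because the hardest gap is one at which errors are frequent.

We solve the testing problem exactly in this regime. The hardest laws produce a constant sample apart from rare large values. The optimal test uses two quadratic supermartingales, and it re-centers them before each observation.

Section 2 defines the test. Section 3 proves the lower bound, and Section 4 determines when that bound is attained. Section 5 treats estimation and two-armed experiments.

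### 1.1 Problem setting

We observe $X_1,\dots,X_n\in\mathbb R^d$. Hypothesis $j\in\{0,1\}$ says that the observations have mean $\mu_j$ and covariance at most $\Sigma_j$. We assume that $\mu_0\ne\mu_1$ and that each $\Sigma_j$ is positive definite. Definition 3.1 gives an i.i.d. version and a martingale version of these hypotheses.

A *test* is a measurable function $\varphi(X_1,\dots,X_n)\in[0,1]$, the probability of choosing hypothesis 1. Its error is $\mathbb E\varphi$ under hypothesis 0 and $\mathbb E(1-\varphi)$ under hypothesis 1. A pair $a=(a_0,a_1)\in[0,\infty)^2$ is *attainable* if some test has error at most $a_j$ under every law allowed by hypothesis $j$, for both $j$. Our goal is to find the attainable pairs.

**Notation.** Write $x_+=\max\{x,0\}$, and define
$$k_j(y,x)=1+(y-\mu_j)^\top\Sigma_j^{-1}(x-\mu_j),\qquad q_j(y)=k_j(y,y),$$
$$\Psi_m(a)=\min_{y\in\mathbb R^d}\big\{a_0q_0(y)^m+a_1q_1(y)^m\big\}.\tag{1}$$
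For $m\ge1$ and $a\neq0$, the objective in (1) is strictly convex and has a unique minimizer. Also, $\Psi_0(a)=a_0+a_1$.

For $\lambda>0$, let $y(\lambda)$ minimize $q_0+\lambda q_1$. Put
$$Q_j(\lambda)=q_j(y(\lambda)),\qquad \kappa=\sup_{\lambda>0}\ \lambda\frac{d}{d\lambda}\log\frac{Q_0(\lambda)}{Q_1(\lambda)}.$$
Let $D_j^2=(\mu_1-\mu_0)^\top\Sigma_j^{-1}(\mu_1-\mu_0)$. When $\Sigma_0=\Sigma_1$, write $\Delta=D_0/2$.

### 1.2 Content of the paper

Our main result is that, if $n=1$ or $n\le1/\kappa$, then in both models
$$a\text{ is attainable}\quad\Longleftrightarrow\quad\Psi_n(a)\ge1.\tag{2}$$
In the martingale model, (2) fails for every other $n$.

With a common covariance bound, the condition $n\le 1/\kappa$ reads $(2n-1)\Delta^2\le1$. The smallest attainable common error is then exactly
$$\tfrac12(1+\Delta^2)^{-n}.$$
This gives the exact sample complexity for every $\Delta$ and every error level $\delta\in[1/(2\sqrt e),1/2)$, where $1/(2\sqrt e)\approx0.303$. At $\delta=1/3$ and small $\Delta$, the comparison with earlier bounds is as follows.

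| Bound | Number of observations |
|---|---|
| Catoni's upper bound | $2.197/\Delta^2$ |
| Optimal one-observation test applied to the sample mean | $0.5/\Delta^2$ |
| **Exact value (Corollary 4.4)** | $\log(3/2)/\Delta^2\approx0.405/\Delta^2$ |
| Gaussian lower bound | $0.186/\Delta^2$ |

We do not determine the attainable set beyond the critical sample size. Our exact regret constant assumes that the size of the gap is known. When it is unknown, we show only that the constant lies between $1/\sqrt{8e}\approx0.214$ and $1/4$.

### 1.3 Related work

For one observation, the problem is closely tied to Cantelli's inequality and its multivariate form (Marshall and Olkin, 1960). Chernoff (1971) found the worst classification error between two scalar populations with given means and variances. The minimax probability machine of Lanckriet et al. (2002) gives the best linear classifier under mean and covariance constraints. We claim no novelty for $n=1$.

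For several observations, exact robust tests usually come from a least favorable pair whose likelihood ratio test is minimax at every level (Huber, 1965; Huber and Strassen, 1973). That route is unavailable here. The hardest pair changes with the level, and it is supported on only three points. For moment classes, Pandit and Meyn (2006) study worst-case error exponents. Magesh et al. (2023) study minimax tests for one observation and give an exponentially consistent test for batches. We know of no earlier explicit solution for mean and covariance classes with $n\ge2$.

In scalar mean estimation, Catoni (2012) attains the radius $(1+o(1))\sigma\sqrt{2\log(1/\delta)/n}$. Lee and Valiant (2022) attain it without knowing $\sigma$, and van Parys and Zwart (2026) treat more general moment classes. The leading constants in these radii are optimal as $\delta\to0$.

Our lower bound is the rare-event construction of Devroye et al. (2016, Theorem 3.1), with a movable common atom. The new part is that this bound can be attained. Quadratic supermartingales are standard under variance constraints (Wang and Ramdas, 2023). Maintaining a potential against every possible next observation is also a standard method (Schapire, 2001).

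For two arms, allocation in proportion to standard deviations is due to Neyman (1934). Under local asymptotic normality, the minimax simple regret is about $0.170(\sigma_1+\sigma_2)/\sqrt T$ (Hirano and Porter, 2009; Adusumilli, 2022). Kato (2024) bounds the regret of the Neyman allocation by maximizing the product of the gap and an error bound. Section 5 uses the same step with our exact error probability.

## 2 The re-centered Cantelli test

The test takes a target pair $a^{(0)}$ with $\Psi_n(a^{(0)})\ge1$. It updates this pair after each observation. The coordinate $a_j^{(i)}$ is the conditional error still permitted under hypothesis $j$ after $i$ observations.

### 2.1 The update phase

For $i=1,\dots,n$, let $m=n-i+1$ be the number of unread observations.

1. Let $c_i$ be the minimizer in (1) for $\Psi_m(a^{(i-1)})$.
2. Read $X_i$ and set
$$a_j^{(i)}=a_j^{(i-1)}\,\frac{k_j(c_i,X_i)_+^2}{q_j(c_i)},\qquad j=0,1.\tag{3}$$

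The multiplier in (3) is the function used to prove Cantelli's inequality at $c_i$. The center $c_i$ is the value whose repetition in all remaining rounds would be hardest for the test.

### 2.2 The decision phase

Choose hypothesis 1 with probability
$$\varphi=\frac{a_0^{(n)}}{a_0^{(n)}+a_1^{(n)}}.\tag{4}$$
This is the only randomization that the test uses.

## 3 Statistical models and lower bounds

### 3.1 Mean and covariance models

**Definition 3.1.** Let $\mathcal P_j$ be the set of laws on $\mathbb R^d$ with mean $\mu_j$ and covariance $\preceq\Sigma_j$.

- In the *i.i.d. model*, hypothesis $j$ allows the laws $P^{\otimes n}$ with $P\in\mathcal P_j$.
- In the *martingale model*, it allows every joint law under which the conditional law of each $X_i$, given the past, lies in $\mathcal P_j$ almost surely.

The second model contains the first. We prove the lower bound in the first model and the upper bound in the second.

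### 3.2 Minimax lower bound

**Theorem 3.2.** For every $n\ge1$, each pair $a$ attainable in the i.i.d. model satisfies $\Psi_n(a)\ge1$.

### 3.3 Proof of the minimax lower bound

Fix $y\in\mathbb R^d$. If $y=\mu_j$, let $P_{j,y}$ be the point mass at $y$. Otherwise put $\rho=q_j(y)-1$. Let $P_{j,y}$ place mass $1/q_j(y)$ at $y$, and the remaining mass at $\mu_j-(y-\mu_j)/\rho$.

This law has mean $\mu_j$ and covariance $(y-\mu_j)(y-\mu_j)^\top/\rho$. The covariance is $\preceq\Sigma_j$ by the Cauchy–Schwarz inequality, so $P_{j,y}\in\mathcal P_j$.

The sample $(y,\dots,y)$ has probability $q_j(y)^{-n}$ under $P_{j,y}^{\otimes n}$. Any test attaining $a$ therefore satisfies
$$a_0q_0(y)^n\ge\varphi(y,\dots,y),\qquad a_1q_1(y)^n\ge1-\varphi(y,\dots,y).$$
Add the two inequalities and minimize over $y$. ∎

## 4 Upper bound and minimax optimality

**Theorem 4.1 (Upper bound).** Suppose that $n=1$ or $n\kappa\le1$. If $\Psi_n(a)\ge1$, then the test of Section 2 started from $a$ attains $a$ in the martingale model.

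If $d=1$ and $\mu_0<\mu_1$, the same error bounds hold when the conditional means are only required to be at most $\mu_0$, respectively at least $\mu_1$.

Theorems 3.2 and 4.1 together prove (2). The next result shows that the condition cannot be weakened for martingale data.

**Theorem 4.2 (Sharpness).** If $n\ge2$ and $n\kappa>1$, then some pair with $\Psi_n(a)=1$ is not attainable in the martingale model.

**Lemma 4.3 (The critical sample size).** The curve $y(\lambda)$ runs from $\mu_0$ to $\mu_1$, and $Q_0'=-\lambda Q_1'>0$. Moreover,
$$\kappa\le\tfrac8{27}(D_0^2+D_1^2).$$
If $\Sigma_0=\Sigma_1$, then $\kappa=2\Delta^2/(1+\Delta^2)$.

**Corollary 4.4 (Exact sample complexity).** Let $\Sigma_0=\Sigma_1$ and $1/(2\sqrt e)\le\delta<1/2$. In either model, for every $\Delta>0$, the least $n$ at which $(\delta,\delta)$ is attainable is
$$\left\lceil\frac{\log(1/(2\delta))}{\log(1+\Delta^2)}\right\rceil.$$

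**Proof of Lemma 4.3.** After an affine change of coordinates, $\mu_0=0$, $\mu_1=(b_1,\dots,b_d)$, and $\Sigma_j=\operatorname{diag}(v_{j1},\dots,v_{jd})$. Then
$$y_i(\lambda)=\theta_ib_i,\qquad\theta_i=\frac{\lambda v_{0i}}{\lambda v_{0i}+v_{1i}},\qquad\lambda\theta_i'=\theta_i(1-\theta_i).$$
It follows that
$$\lambda Q_0'=2\sum_i\frac{b_i^2}{v_{0i}}\theta_i^2(1-\theta_i),\qquad-\lambda Q_1'=2\sum_i\frac{b_i^2}{v_{1i}}\theta_i(1-\theta_i)^2.$$
The identity $\theta_i/v_{0i}=\lambda(1-\theta_i)/v_{1i}$ gives $Q_0'=-\lambda Q_1'>0$. The bound on $\kappa$ follows from $Q_j\ge1$ and $\theta^2(1-\theta)\le4/27$.

If the covariances agree, all the $\theta_i$ have a common value $\theta$. Put $s=2\Delta\theta$ and $t=2\Delta-s$, so that $Q_0=1+s^2$ and $Q_1=1+t^2$. Then
$$\lambda\frac d{d\lambda}\log\frac{Q_0}{Q_1}=\frac{2st(1+st)}{(1+s^2)(1+t^2)}\le\frac{2st}{1+st}\le\frac{2\Delta^2}{1+\Delta^2},$$
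with equality at $s=t$. ∎

Both theorems rest on the following lemma.

**Lemma 4.5.** Let $m\ge1$ and $a\in(0,\infty)^2$. Let $c$ be the minimizer for $\Psi_m(a)$, and define
$$w_j=a_jq_j(c)^{m-1},\qquad\lambda_c=\frac{w_1}{w_0},$$
$$F(y)=\sum_{j=0}^1\frac{w_jq_j(c)^m}{q_j(y)^{m-1}},\qquad r(\lambda)=\lambda\left(\frac{Q_1(\lambda)}{Q_0(\lambda)}\right)^m.$$

1. We have $c=y(\lambda_c)$, and $\sum_jw_jk_j(c,x)=F(c)=\Psi_m(a)$ for every $x$.
2. If $m\ge2$, the derivative of $F(y(\lambda))$ has the sign of $r(\lambda_c)-r(\lambda)$.
3. Suppose that $m=1$ or $m\kappa\le1$. For every $x$, the pair $a_j'=a_jk_j(c,x)_+^2/q_j(c)$ satisfies $\Psi_{m-1}(a')\ge\Psi_m(a)$.

*Proof.* (1) The first-order condition for $c$ is
$$\sum_jw_j\Sigma_j^{-1}(c-\mu_j)=0.$$
This is also the first-order condition for $y(\lambda_c)$. It says, moreover, that the affine function $x\mapsto\sum_jw_jk_j(c,x)$ is constant. Its value at $x=c$ is $\sum_jw_jq_j(c)$, which equals both $F(c)$ and $\Psi_m(a)$.

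(2) Differentiating and using $Q_0'=-\lambda Q_1'$ gives
$$\frac d{d\lambda}F(y(\lambda))=(m-1)\,\frac{w_0\,Q_0(\lambda_c)^m\,(-Q_1'(\lambda))}{Q_1(\lambda)^m}\,\big(r(\lambda_c)-r(\lambda)\big).$$
The factor in front of the last bracket is positive.

(3) By part 1, $a'\neq0$. Let $y$ be a minimizer for $\Psi_{m-1}(a')$. We first show that $F(y)\le F(c)$.

If $m=1$, then $F$ is constant. Suppose that $m\ge2$. Then $y$ lies on the curve $y(\cdot)$ by part 1, or is an endpoint of the curve if a coordinate of $a'$ vanishes. Since
$$\lambda(\log r)'(\lambda)\ge1-m\kappa\ge0,$$
the function $r$ is nondecreasing. By part 2, $F$ is maximized along the curve at $c$. Hence $F(y)\le F(c)$.

Now $a_j'=w_jk_j(c,x)_+^2/q_j(c)^m$. Part 1 and the Cauchy–Schwarz inequality give
$$\Psi_m(a)^2\le\Big(\sum_jw_jk_j(c,x)_+\Big)^2\le\Big(\sum_ja_j'q_j(y)^{m-1}\Big)F(y)\le\Psi_{m-1}(a')\,\Psi_m(a).$$
Divide by $\Psi_m(a)$. ∎

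**Proof of Theorem 4.1.** If one coordinate of the current pair is zero, the center is the mean of the other hypothesis. The update then changes neither the pair nor its potential. In every other case, Lemma 4.5(3) applies. Thus, for every sample,
$$a_0^{(n)}+a_1^{(n)}=\Psi_0(a^{(n)})\ge\Psi_n(a^{(0)})\ge1.$$
By (4), $\varphi\le a_0^{(n)}$ and $1-\varphi\le a_1^{(n)}$.

The center $c_i$ depends only on the past. Under hypothesis $j$, let $C_i\preceq\Sigma_j$ be the conditional covariance of $X_i$. Then
$$\mathbb E\big[k_j(c_i,X_i)^2\mid X_1,\dots,X_{i-1}\big]=1+(c_i-\mu_j)^\top\Sigma_j^{-1}C_i\Sigma_j^{-1}(c_i-\mu_j)\le q_j(c_i).$$
So $(a_j^{(i)})_i$ is a supermartingale, and $\mathbb Ea_j^{(n)}\le a_j$.

In the scalar one-sided case, $c_i\in[\mu_0,\mu_1]$. Hence $k_0(c_i,\cdot)_+$ is nondecreasing and $k_1(c_i,\cdot)_+$ is nonincreasing. Under hypothesis $j$, shifting $X_i$ to have conditional mean $\mu_j$ can only increase $k_j(c_i,X_i)_+$. The same bound therefore holds. ∎

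**Proof of Theorem 4.2.** Use the notation of Lemma 4.5 with $m=n$. Since $n\kappa>1$, there is a $\lambda_c$ with $r'(\lambda_c)<0$. Set $c=y(\lambda_c)$. Choose $w_0,w_1>0$ with $w_1/w_0=\lambda_c$ and $\sum_jw_jq_j(c)=1$, and put $a_j=w_j/q_j(c)^{n-1}$.

By the first-order condition, $c$ is the minimizer for $\Psi_n(a)$, and $\Psi_n(a)=1$. By Lemma 4.5(2), a point $y=y(\lambda)$ with $\lambda$ slightly above $\lambda_c$ satisfies
$$F(y)>1.\tag{5}$$

Suppose that $\varphi$ attains $a$ in the martingale model. Let $\alpha_j(x)$ be the worst error of the test $\varphi(x,\cdot)$ on $n-1$ i.i.d. observations under hypothesis $j$. Theorem 3.2 gives
$$\sum_j\alpha_j(x)q_j(z)^{n-1}\ge1\qquad\text{for all }x,z.\tag{6}$$
The law of the remaining observations may depend on $X_1$. Therefore
$$\int\alpha_j\,dP\le a_j\qquad\text{for every finitely supported }P\in\mathcal P_j.\tag{7}$$

We next show that (6) and (7) force $\alpha_j$ to lie below a specific quadratic. Fix $j$ and $x$. Put
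$$v(z)=\big(1,\ \Sigma_j^{-1/2}(z-\mu_j)\big)\in\mathbb R^{d+1},$$
so that $k_j(c,x)=\langle v(c),v(x)\rangle$. Any nonnegative measure $P$ with $\int vv^\top dP=I$ belongs to $\mathcal P_j$.

For $\varepsilon\ge0$, let $\Lambda(\varepsilon)$ be the largest eigenvalue of
$$M=v(c)v(c)^\top+\varepsilon\,v(x)v(x)^\top.$$
For $0<p<1/\Lambda(\varepsilon)$, the matrix $I-pM$ is positive definite. It therefore prescribes a positive total mass, a mean and a positive definite covariance. These can be realized on $2d$ points, so $I-pM=\int vv^\top d\pi$ for a finitely supported measure $\pi$.

Apply (7) to the law obtained by adding to $\pi$ a mass $p$ at $c$ and a mass $p\varepsilon$ at $x$. Letting $p\uparrow1/\Lambda(\varepsilon)$ and expanding the simple top eigenvalue gives
$$\alpha_j(c)+\varepsilon\alpha_j(x)\le a_j\Lambda(\varepsilon)=a_j\left(q_j(c)+\varepsilon\frac{k_j(c,x)^2}{q_j(c)}+O(\varepsilon^2)\right).\tag{8}$$
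At $\varepsilon=0$, this says $\alpha_j(c)\le a_jq_j(c)$. Since $\sum_ja_jq_j(c)^n=1$, inequality (6) at $x=z=c$ forces equality for both $j$. Subtracting this equality from (8) and letting $\varepsilon\downarrow0$ yields
$$\alpha_j(x)\le a_j\frac{k_j(c,x)^2}{q_j(c)}\qquad\text{for all }x.\tag{9}$$

As $c\ne\mu_0$, the function $k_0(c,\cdot)$ takes every real value. Choose $x$ so that
$$k_j(c,x)=\frac{q_j(c)^n}{q_j(y)^{n-1}F(y)}$$
holds for $j=0$. By Lemma 4.5(1), it then also holds for $j=1$. Substitution in (9) gives
$$\sum_j\alpha_j(x)q_j(y)^{n-1}\le\frac1{F(y)}.$$
By (5), this contradicts (6). ∎

**Proof of Corollary 4.4.** By symmetry and convexity, $\Psi_n(\delta,\delta)=2\delta(1+\Delta^2)^n$. Theorem 3.2 therefore gives necessity.

Conversely, suppose that $2\delta(1+\Delta^2)^n\ge1$. Define $\Delta_*\in(0,\Delta]$ by $2\delta(1+\Delta_*^2)^n=1$. Since
$$(1+\Delta_*^2)^n\le\sqrt e\le\left(1+\frac1{2n-1}\right)^n,$$
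we have $(2n-1)\Delta_*^2\le1$. An affine projection turns the observations into scalars with conditional mean $\pm\Delta$ and conditional variance at most 1. Apply the one-sided part of Theorem 4.1 with means $\pm\Delta_*$. ∎

## 5 Extension to mean estimation and two-armed experiments

In this section the observations are scalar. Let $e_n(\Delta)$ be the infimum of the attainable common errors for testing conditional means $\le-\Delta$ against conditional means $\ge\Delta$, with conditional variances at most 1. We have shown that
$$e_n(\Delta)\ge\tfrac12(1+\Delta^2)^{-n},\qquad\text{with equality if }(2n-1)\Delta^2\le1.\tag{10}$$

### 5.1 An exactly minimax mean estimator

**Theorem 5.1.** Fix $\sigma>0$ and $\frac12(1-\frac1{2n})^n\le\delta<\frac12$. Put
$$\varepsilon=\sigma\sqrt{(2\delta)^{-1/n}-1}.$$
There is a randomized estimator $\widehat\mu$ such that
$$\mathbb P(\widehat\mu>\mu+\varepsilon)\le\delta\qquad\text{and}\qquad\mathbb P(\widehat\mu<\mu-\varepsilon)\le\delta$$
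whenever the observations have conditional mean $\mu$ and conditional variances at most $\sigma^2$. No estimator achieves a smaller radius, even for i.i.d. data.

*Proof.* Rescale so that $\sigma=1$. Suppose that a radius $\varepsilon'<\varepsilon$ were achievable. The sign of the estimator would then test the means $\pm\Delta$ with errors at most $\delta$, for any $\Delta\in(\varepsilon',\varepsilon)$. This contradicts Theorem 3.2.

For the upper bound, take $\Delta=\varepsilon$, so that $(2n-1)\Delta^2\le1$. Start the test from $(\delta,\delta)$. We claim that $\varphi$ is nondecreasing in every observation.

Consider one update with $m$ unread observations. Put $s=\Delta+c$ and $t=\Delta-c$. The first-order condition for $c$ reads
$$\frac{a_0}{a_1}=\frac{t(1+t^2)^{m-1}}{s(1+s^2)^{m-1}}.$$
So $t$ is an increasing function of the current ratio $a_0/a_1$. With $K_0=1+s(\Delta+x)$ and $K_1=1+t(\Delta-x)$, the next ratio is
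$$\frac{a_0'}{a_1'}=\frac{t(1+t^2)^m}{s(1+s^2)^m}\cdot\frac{(K_0)_+^2}{(K_1)_+^2}.$$
This is nondecreasing in $x$.

To see that it is also nondecreasing in $t$, note that $tK_0+sK_1=(s+t)(1+st)$. Where $K_0,K_1>0$, its logarithmic derivative in $t$ is at least
$$\frac{2/K_0-1}{s}+\frac{2/K_1-1}{t}\ge\Big(\frac1s+\frac1t\Big)\Big(\frac2{1+st}-1\Big)\ge0.$$
Here we used Jensen's inequality and $st\le\Delta^2\le1$. The set $\{K_0\le0\}$ is a lower interval in $t$, on which the ratio is 0. The set $\{K_1\le0\}$ is an upper interval, on which the ratio is $\infty$. The ratios 0 and $\infty$ are preserved by all later updates. Induction over the updates proves the claim.

We now invert the test, as in Huber (1968). The function $p(\theta)=\varphi(X_1-\theta,\dots,X_n-\theta)$ is nonincreasing. The first update shows that it equals 1 for sufficiently negative $\theta$ and 0 for sufficiently positive $\theta$. Draw $\xi$ uniformly from $(0,1)$, and set
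$$\widehat\mu=\sup\{\theta:p(\theta)>\xi\}.$$
By Theorem 4.1,
$$\mathbb P(\widehat\mu>\mu+\Delta)\le\mathbb Ep(\mu+\Delta)\le\delta,\qquad\mathbb P(\widehat\mu<\mu-\Delta)\le\mathbb E[1-p(\mu-\Delta)]\le\delta.\qquad∎$$

### 5.2 The hardest gap

The product $\Delta(1+\Delta^2)^{-n}$ is maximized at $(2n-1)\Delta^2=1$, which is exactly the endpoint of the range in (10). We show that larger gaps are asymptotically no harder.

**Theorem 5.2.** For every $n\ge1$,
$$\frac1{\sqrt{8en}}\le\sup_{\Delta>0}\Delta\,e_n(\Delta)\le\frac{e^{11/n}}{\sqrt{8en}}.$$

*Proof.* We first prove a bound that covers larger gaps. Let $0\le m<n$, where $m=0$ or $(2m+1)\Delta^2\le1$. We claim that
$$e_n(\Delta)\le\frac{(1+\Delta^2)^{-m}}{2\,(1+(n-m)\Delta^2)}.\tag{11}$$

Put $\ell=n-m$, $u=1+\Delta^2$ and $b=u^{-m}/2$. Let $S$ be the sum of the first $\ell$ observations. Define
$$z=\frac{\Delta S}{1+\ell\Delta^2},\qquad a=\big(b(1+z)_+^2,\ b(1-z)_+^2\big).$$
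The pair $a$ is the update of $(b/u,b/u)$ with $m+1$ unread observations, center $c=0$, and observation $x=uz/\Delta$. Lemma 4.5(3) gives $\Psi_m(a)\ge1$. We can therefore run the test from $a$ on the last $m$ observations, with conditional errors at most $a_j$.

Under hypothesis 0, $S+\ell\Delta\le M$, where $M$ is the sum of the conditionally centered observations. Since $\mathbb EM=0$ and $\mathbb EM^2\le\ell$,
$$\mathbb Ea_0\le b\,\frac{\mathbb E(1+\Delta M)^2}{(1+\ell\Delta^2)^2}\le\frac b{1+\ell\Delta^2}.$$
Hypothesis 1 is symmetric. This proves (11).

We now consider three ranges of $\Delta$.

*Case $(2n-1)\Delta^2\le1$.* By (10), the supremum over this range equals
$$\frac1{\sqrt{8n}}\left(1-\frac1{2n}\right)^{n-1/2}.$$
This lies between $1/\sqrt{8en}$ and $e^{1/(4n)}/\sqrt{8en}$. In particular, the lower bound holds.

*Case $n\Delta^2\ge2e$.* Inequality (11) with $m=0$ gives $\Delta e_n(\Delta)\le1/(2n\Delta)\le1/\sqrt{8en}$.

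*Remaining case.* Take $m=\max\{0,\lfloor(\Delta^{-2}-1)/2\rfloor\}$. Then $m<n$ and $\frac12-\frac32\Delta^2\le m\Delta^2\le\frac12$. Consequently,
$$m\log(1+\Delta^2)\ge m\Delta^2-m\Delta^4\ge\tfrac12-2\Delta^2,$$
$$1+(n-m)\Delta^2\ge\tfrac12+n\Delta^2\ge\sqrt{2n}\,\Delta.$$
By (11), $\Delta e_n(\Delta)\le e^{2\Delta^2}/\sqrt{8en}$. Finally, $2\Delta^2<4e/n<11/n$. ∎

### 5.3 Two-armed experiments

Consider two arms with i.i.d. rewards, unknown means, and known variance bounds $\sigma_1^2,\sigma_2^2>0$. Put $\sigma=\sigma_1+\sigma_2$. An algorithm makes $T$ adaptively chosen pulls and then recommends an arm.

Let $\mathcal E_T(D)$ be the minimax probability of recommending the worse arm, over instances whose means differ by $D>0$. Then $D\,\mathcal E_T(D)$ is the minimax simple regret when $D$ is known.

**Theorem 5.3.** For $0<\gamma\le1/\sqrt2$,
$$\lim_{T\to\infty}\mathcal E_T\big(\gamma\sigma/\sqrt T\big)=\tfrac12e^{-\gamma^2}.$$
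Moreover,
$$\lim_{T\to\infty}\sqrt T\,\sup_{D>0}D\,\mathcal E_T(D)=\frac{\sigma_1+\sigma_2}{\sqrt{8e}}.$$
The Neyman allocation, combined with the tests above, attains both limits.

*Proof.* For the lower bound, let $Z$ have the two-point law of Section 3.3 with mean $D/\sigma$, variance 1, and an atom at 0. In one instance, the two arms have the laws of $\sigma_1Z$ and $-\sigma_2Z$. In the other instance, both signs are reversed.

Each instance has gap $D$, and the best arms differ. Whatever the algorithm does, it sees only zeros with probability $(1+D^2/\sigma^2)^{-T}$. Conditionally on that event, its recommendation has the same law in both instances. Hence
$$\mathcal E_T(D)\ge\tfrac12(1+D^2/\sigma^2)^{-T}.$$
Taking $D=\gamma\sigma/\sqrt T$ gives the first lower bound, and the case $\gamma=1/\sqrt2$ gives the second.

For the upper bound, let $L=\lceil\sqrt T\rceil$ and $n=\lfloor T/(L+1)\rfloor$. Form $n$ blocks, each with $\lceil L\sigma_i/\sigma\rceil$ pulls of arm $i$. A block uses at most $L+1$ pulls.

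The differences between the two sample means within the blocks are i.i.d. They have mean $\pm D$ and variance at most $\sigma^2/L$. Therefore
$$\mathcal E_T(D)\le e_n\big(D\sqrt L/\sigma\big).$$
We have $n\to\infty$, $nL\le T$ and $nL/T\to1$. The first limit now follows from (10), and the second from Theorem 5.2. ∎

**Unknown gap.** The lower bound $\sigma/\sqrt{8eT}$ also applies when $D$ is unknown. So the Gaussian constant $0.170$ is not attainable uniformly under variance bounds alone.

For an upper bound, use a single block with $L=T-1$. Let $W$ be its difference of sample means, and put $\tau=\sigma/\sqrt{T-1}$. Recommend arm 1 with probability $(1+W/\tau)/2$, clipped to $[0,1]$. If arm 1 is better by $D$, the regret is at most
$$\mathbb E\,\frac{D(\tau-W)_+}{2\tau}\le\mathbb E\,\frac{(\tau+D-W)^2}{8\tau}\le\frac\tau4.$$
The other case is symmetric. The unknown-gap constant therefore lies in $[1/\sqrt{8e},\,1/4]$.

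## 6 Conclusion

Up to an explicit sample size, the probabilities of constant samples determine exactly how well two mean and covariance classes can be distinguished. The re-centered Cantelli test attains the resulting trade-off, including under martingale dependence. This gives the exact sample complexity at success probability $2/3$, an exactly minimax mean estimator over a range of confidence levels, and the constant $1/\sqrt{8e}$ for two-armed simple regret at the hardest known gap.

Two questions remain. The first is how far (2) extends beyond $1/\kappa$ for i.i.d. data. It cannot extend indefinitely, because Gaussian laws are already harder when $n\Delta^2=2$ and $n$ is large. The second is whether one rule attains the constant $1/\sqrt{8e}$ for all gaps simultaneously.
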